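# Second-Order Epi-Derivatives in Composite Optimization by Way of Proximal Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of a theorem of Poliquin and Rockafellar on the composition of a proper polyhedral convex function with a $\mathcal C^2$ mapping in finite dimensions. Under the basic constraint qualification, such a function is twice epi-differentiable, its subgradient mapping is proto-differentiable, and both derivatives are determined by a maximum over Lagrange multipliers. The two properties are obtained together by minimizing second-order difference quotients with a quadratic term added. No use is made of metric regularity, parabolic derivatives, duality for an auxiliary program, or Attouch's theorem. Expansions of Moreau envelopes and proximal mappings, at qualified global minimizers and for small parameter values, follow from the same argument.

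## 1 Introduction

Smooth constraints, max functions and piecewise linear penalties can all be incorporated in a single problem of the form

$$(\mathcal P)\qquad \text{minimize } f(x):=g(F(x))\ \text{ over } x\in\mathbb R^n .$$

Throughout this paper,

- $F:\mathbb R^n\to\mathbb R^m$ is of class $\mathcal C^2$, and
- $g:\mathbb R^m\to(-\infty,\infty]$ is proper, convex and polyhedral.

A point $x$ is *feasible* when $F(x)$ lies in $D:=\operatorname{dom}g$. The constraint qualification at such a point is

$$y\in N_D(F(x)),\quad \nabla F(x)^Ty=0\quad\Longrightarrow\quad y=0. \tag{CQ}$$

The central result in the study of $(\mathcal P)$ by Poliquin and Rockafellar [11, Thm. 3.2] says that, under (CQ), $f$ is twice epi-differentiable and $\partial f$ is proto-differentiable, with formulas for both derivatives. Our purpose is to prove this theorem in full from elementary convex analysis.

The established proofs have two stages. In the first, which goes back to Rockafellar [15] (see also [16, Thm. 13.14]), one must produce points along which the second-order difference quotients attain their limit. A parabolic arc is selected through a duality theorem and is then corrected to a feasible arc through metric regularity. Mohammadi, Mordukhovich and Sarabi [7] and Mohammadi and Sarabi [8] have streamlined this stage and shown that metric subregularity suffices. In the second stage, convergence of functions is converted into convergence of subgradients. This is done by Poliquin's nonconvex extension [9] of Attouch's theorem [1], or by the theory of prox-regular functions [13], [16, Thm. 13.40].

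For normal cone mappings there are also direct computations of the graphical derivative, due to Gfrerer and Outrata [5], Chieu and Hien [3], Gfrerer and Mordukhovich [4], and Benko [2]. Closest to our approach is [4, Thm. 3.3], where tangents to the graph are produced with the help of an auxiliary minimization problem. That step is preceded, however, by a duality argument and the construction of a feasible arc.

We show that no arc has to be constructed. A limit of subgradients of the difference quotients is easily seen to be a subgradient of the expected limit function, and the same computation shows that *the function values converge too*. It is then enough to minimize the difference quotients with a quadratic term added. The minimizers are automatically feasible, and they come with subgradients. A monotonicity inequality identifies their limit. One sequence thus establishes both epi-convergence and graphical convergence.

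The individual devices are not new. Passing to a subsequence with a fixed active set is routine in polyhedral analysis. Recovering a monotone graph from proximal points is the idea of Minty [6], and it also underlies Attouch's theorem. What we contribute is their combination into a proof that bypasses both stages above. The works cited cover further cases, such as piecewise linear-quadratic $g$ or weaker constraint qualifications, which we do not treat.

Section 2 supplies the first-order facts, with proofs. Section 3 contains the theorem and its proof. Section 4 derives the expansions of Moreau envelopes and proximal mappings in [11, Thm. 5.2].

## 2 Multipliers and subgradients

For $y\in\mathbb R^m$ we write $(yF)(x)=\langle y,F(x)\rangle$, so that $\nabla(yF)(x)=\nabla F(x)^Ty$. As in [11, Thm. 3.1], a vector $v$ is a *subgradient* of a function $h$ at a point $x$ where $h$ is finite, written $v\in\partial h(x)$, if

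$$h(x')\ge h(x)+\langle v,x'-x\rangle+o(|x'-x|).$$

Where $h$ is infinite, $\partial h$ is empty. For convex $h$ this is the usual notion. Adding a smooth function to $h$ translates $\partial h(x)$ by the gradient of that function, and $0\in\partial h(x)$ at any local minimizer with finite value.

We need only textbook facts about $g$; see [14, Secs. 19, 23, 24]. It is the maximum of finitely many affine functions plus the indicator of a set given by finitely many linear inequalities. At $u\in D$, the set $\partial g(u)$ is the convex hull of the active gradients plus the cone generated by the active constraint normals. Hence *$\partial g$ takes only finitely many values on $D$, each a nonempty polyhedral set*. Also, $g$ is lsc (lower semicontinuous) and $\partial g$ has closed graph. In particular, $f$ is lsc.

**Lemma 2.1.** *Let $x$ be a feasible point satisfying* (CQ).

(a) *Condition* (CQ) *holds at all feasible points near $x$.*

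(b) *Suppose that $x_k\to x$, $u_k\to F(x)$ and $y_k\in\partial g(u_k)$, with $\nabla F(x_k)^Ty_k$ bounded. Then, along a subsequence, $\partial g(u_k)$ is a fixed set $S'\subset\partial g(F(x))$, and $y_k$ converges to a point of $S'$.*

**Proof.** If (a) failed, there would be feasible points $x_k\to x$ and unit vectors $y_k\in N_D(F(x_k))$ with $\nabla F(x_k)^Ty_k=0$. Any cluster point of these vectors would violate (CQ) at $x$.

In (b), pass to a subsequence on which $\partial g(u_k)$ is a fixed set $S'$. This set is closed, and it lies in $\partial g(F(x))$ because the graph of $\partial g$ is closed. It remains to see that $y_k$ is bounded. Otherwise we may suppose that $|y_k|\to\infty$ and $y_k/|y_k|\to e\neq0$. Then $\nabla F(x)^Te=0$. Dividing the inequality

$$\langle y_k,u-F(x)\rangle\le g(u)-g(F(x))\qquad(u\in D)$$

by $|y_k|$ gives $e\in N_D(F(x))$ in the limit, contrary to (CQ). □

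The chain rule that follows is classical. We include the standard penalty proof (compare [16, Thm. 6.14]) so that nothing about composite functions is taken for granted.

**Proposition 2.2.** *At any feasible point $x$ satisfying* (CQ),

$$\partial f(x)=\nabla F(x)^T\partial g(F(x)).$$

*In particular, $\partial f(x)$ is nonempty and polyhedral.*

**Proof.** The inclusion $\supset$ comes from the inequality

$$f(x')-f(x)\ge (yF)(x')-(yF)(x)\qquad\text{for } y\in\partial g(F(x)). \tag{2.1}$$

Conversely, let $v\in\partial f(x)$ and $\varepsilon>0$. On some closed ball $B$ centered at $x$, the function $x'\mapsto f(x')-\langle v,x'\rangle+\varepsilon|x'-x|$ has $x$ as its only minimizer. For $k=1,2,\dots$, consider

$$g(u)-\langle v,x'\rangle+\varepsilon|x'-x|+\tfrac k2|F(x')-u|^2\qquad\text{on } B\times\mathbb R^m .$$

Since $g$ is lsc and has an affine minorant, this function has a minimizer $(x_k,u_k)$. The minimum value is at most $f(x)-\langle v,x\rangle$, so the same minorant forces $F(x_k)-u_k\to0$. By lower semicontinuity, every cluster point $x^*$ of $x_k$ satisfies

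$$f(x^*)-\langle v,x^*\rangle+\varepsilon|x^*-x|\le f(x)-\langle v,x\rangle .$$

Thus $x_k\to x$ and $u_k\to F(x)$.

Put $y_k=k(F(x_k)-u_k)$. Once $x_k$ is interior to $B$, minimality in $u$ and in $x'$ gives

$$y_k\in\partial g(u_k),\qquad |\nabla F(x_k)^Ty_k-v|\le\varepsilon .$$

Lemma 2.1(b) now provides $y\in\partial g(F(x))$ with $|\nabla F(x)^Ty-v|\le\varepsilon$. The set $\nabla F(x)^T\partial g(F(x))$ is polyhedral, hence closed, and $\varepsilon$ is arbitrary. Therefore this set contains $v$. □

Together, Lemma 2.1 and Proposition 2.2 show that $v\in\partial f(x)$ whenever (CQ) holds at $x$ and $(x_k,v_k)\to(x,v)$ with $v_k\in\partial f(x_k)$. Working with limiting subgradients would therefore change nothing below.

## 3 Epi-derivatives and proto-derivatives

Functions $h_t$ *epi-converge* to $h$ as $t\searrow0$ if, for every sequence $t_k\searrow0$ and every $\xi$,

$$\begin{cases}\liminf_k h_{t_k}(\xi_k)\ge h(\xi)&\text{for all sequences }\xi_k\to\xi,\\ \limsup_k h_{t_k}(\xi_k)\le h(\xi)&\text{for at least one sequence }\xi_k\to\xi.\end{cases}$$

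Mappings $T_t$ *converge graphically* to $T$ if, for every sequence $t_k\searrow 0$, the graph of $T$ contains every cluster point of a sequence chosen from the graphs of $T_{t_k}$, and each of its points is the limit of such a sequence.

For $v\in\partial f(x)$, consider the difference quotients

$$\frac{f(x+t\xi)-f(x)}{t},\qquad \frac{f(x+t\xi)-f(x)-t\langle v,\xi\rangle}{\frac12t^2},\qquad \frac{\partial f(x+t\xi)-v}{t}.$$

If the first epi-converges to a proper function $f'_x$, then $f$ is *epi-differentiable* at $x$. If the second epi-converges to a proper function $f''_{x,v}$, then $f$ is *twice epi-differentiable* at $x$ for $v$. If the third converges graphically to a mapping $(\partial f)'_{x,v}$, then $\partial f$ is *proto-differentiable* at $x$ for $v$.

The formulas involve the multiplier set and the critical cone,

$$Y(x,v):=\{y\in\partial g(F(x))\mid\nabla F(x)^Ty=v\},\qquad \Xi(x,v):=N_{\partial f(x)}(v).$$

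**Theorem 3.1** [11, Thm. 3.2]**.** *Let $f=g\circ F$ with $F$ of class $\mathcal C^2$ and $g$ proper, convex and polyhedral, and let $\bar x$ be a feasible point satisfying* (CQ). *The following hold for all feasible $x$ in some neighborhood of $\bar x$ and all $v\in\partial f(x)$.*

(a) *The function $f$ is twice epi-differentiable at $x$ for $v$, with*

$$f''_{x,v}(\xi)=\begin{cases}\displaystyle\max_{y\in Y(x,v)}\langle\xi,\nabla^2(yF)(x)\xi\rangle&\text{if }\xi\in\Xi(x,v),\\ \infty&\text{otherwise.}\end{cases}$$

(b) *The mapping $\partial f$ is proto-differentiable at $x$ for $v$, with*

$$(\partial f)'_{x,v}=\partial\big(\tfrac12f''_{x,v}\big).$$

(c) *The set $Y(x,v)$ is nonempty, compact and polyhedral, and the maximum in* (a) *may be restricted to its finitely many extreme points. The cone $\Xi(x,v)$ is polyhedral, $f$ is epi-differentiable at $x$, and*

$$\begin{aligned}\Xi(x,v)&=\{\xi\mid\langle\nabla(yF)(x)-v,\xi\rangle\le0\ \text{ for all }y\in\partial g(F(x))\}\\&=\{\xi\mid f'_x(\xi)=\langle v,\xi\rangle\}=\{\xi\mid f'_x(\xi)\le\langle v,\xi\rangle\}.\end{aligned}$$

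In the last display of [11, Thm. 3.2], the inequality describing the cone is printed with $y\in Y(x,v)$, which would make it vacuous. The intended range is $y\in\partial g(F(x))$, as in the proof given there.

By Lemma 2.1(a), it suffices to fix a feasible $x$ satisfying (CQ) and a vector $v\in\partial f(x)$. Abbreviate

$$A=\nabla F(x),\quad S=\partial g(F(x)),\quad Y=Y(x,v),\quad \Xi=\Xi(x,v),$$

$$H_y=\nabla^2(yF)(x),\qquad q_y(\xi)=\tfrac12\langle\xi,H_y\xi\rangle .$$

Proposition 2.2 shows that $Y\neq\emptyset$ and that $\Xi$ is the polyhedral cone

$$\Xi=\{\xi\mid\langle A^Ty-v,\xi\rangle\le0\ \text{ for all }y\in S\}. \tag{3.1}$$

The set $Y$ is polyhedral by definition. It is bounded by Lemma 2.1(b), applied with $x_k=x$ and $u_k=F(x)$. Define

$$\varphi_t(\xi)=\frac{f(x+t\xi)-f(x)-t\langle v,\xi\rangle}{t^2},\qquad \varphi(\xi)=\max_{y\in Y}q_y(\xi)+\delta_\Xi(\xi),$$

where $\delta_\Xi$ is the indicator of $\Xi$. Then

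$$\partial\varphi_t(\xi)=[\partial f(x+t\xi)-v]/t .$$

Parts (a) and (b) therefore assert that $\varphi_t$ epi-converges to $\varphi$ and that $\partial\varphi_t$ converges graphically to $\partial\varphi$.

Fix $r>\max_{y\in Y}\|H_y\|$. The function $\varphi+\frac r2|\cdot|^2$ is convex, so

$$\langle w'-w,\xi'-\xi\rangle\ge-r|\xi'-\xi|^2\qquad\text{when } w\in\partial\varphi(\xi),\ w'\in\partial\varphi(\xi'). \tag{3.2}$$

Finally, let

$$M(\xi)=\{H_y\xi\mid y\in Y,\ q_y(\xi)=\varphi(\xi)\}+N_\Xi(\xi).$$

This set is nonempty exactly when $\xi\in\Xi$. For any of its elements $H_y\xi+z$, the smooth function $\eta\mapsto q_y(\eta)+\langle z,\eta-\xi\rangle$ lies below $\varphi$ and agrees with it at $\xi$. Hence

$$M(\xi)\subset\partial\varphi(\xi). \tag{3.3}$$

**Lemma 3.2.** *Let $t_k\searrow0$ and $\xi_k\to\xi$.*

(a) *One has $\liminf_k\varphi_{t_k}(\xi_k)\ge\varphi(\xi)$.*

(b) *If $w_k\in\partial\varphi_{t_k}(\xi_k)$ and $w_k\to w$, then $w\in M(\xi)$ and $\varphi_{t_k}(\xi_k)\to\varphi(\xi)$.*

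**Proof.** Put $x_k=x+t_k\xi_k$. For each fixed $y\in S$, inequality (2.1) and Taylor's formula give

$$\varphi_{t_k}(\xi_k)\ \ge\ \frac{\langle A^Ty-v,\xi_k\rangle}{t_k}+q_y(\xi)+o(1). \tag{3.4}$$

If $\xi\notin\Xi$, then by (3.1) some $y\in S$ makes the right side tend to $\infty$. If $\xi\in\Xi$, take $y\in Y$ maximizing $q_y(\xi)$; the first term on the right is then zero. This proves (a).

For (b), it is enough to argue along a subsequence, since the argument can be started from any subsequence. For large $k$, Lemma 2.1(a) and Proposition 2.2 allow us to write

$$v+t_kw_k=\nabla F(x_k)^Ty_k\qquad\text{with } y_k\in\partial g(F(x_k)).$$

By Lemma 2.1(b), we may assume that $\partial g(F(x_k))=S'\subset S$ for all $k$ and that $y_k\to y\in S'$. Then $A^Ty=v$, so $y\in Y$. Every $y'\in S'$ is a subgradient of $g$ at both $F(x)$ and $F(x_k)$, and so

$$f(x_k)-f(x)=\langle y',F(x_k)-F(x)\rangle\qquad\text{for all } y'\in S' \text{ and all } k. \tag{3.5}$$

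Taking $y'=y$ shows that $\varphi_{t_k}(\xi_k)\to q_y(\xi)$. By (a), this implies $\varphi(\xi)\le q_y(\xi)$. Since $y\in Y$, it follows that $\xi\in\Xi$ and $\varphi(\xi)=q_y(\xi)$. The values thus converge as claimed.

Next, write

$$w_k=\frac{[\nabla F(x_k)-A]^Ty_k}{t_k}+z_k,\qquad z_k:=\frac{A^Ty_k-v}{t_k}.$$

The first term tends to $H_y\xi$, so $z_k\to w-H_y\xi$. By (3.5), $\langle y'-y,F(x_k)-F(x)\rangle=0$ for every $y'\in S'$. Dividing by $t_k$ and passing to the limit, we get

$$\langle A^Ty'-v,\xi\rangle=0\qquad\text{for every } y'\in S'.$$

This applies to each $y_k$, so $\langle z_k,\xi\rangle=0$. Also $\langle z_k,\eta\rangle\le0$ for all $\eta\in\Xi$ by (3.1). Hence $z_k$ belongs to the closed set $N_\Xi(\xi)$, and so does its limit $w-H_y\xi$. Thus $w\in M(\xi)$. □

The next lemma shows that the sequences hypothesized in Lemma 3.2(b) exist.

**Lemma 3.3.** *Let $w\in\partial\varphi(\xi)$ and $t_k\searrow0$. Then there are pairs $(\xi_k,w_k)\to(\xi,w)$ with $w_k\in\partial\varphi_{t_k}(\xi_k)$ for all large $k$.*

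**Proof.** Apply (2.1) and Taylor's formula with any one $y\in Y$. Since $\|H_y\|<r$, there is a $\delta>0$ such that

$$\varphi_t(\eta)\ge-\tfrac r2|\eta|^2\qquad\text{when } |\eta|\le\delta/t .$$

Put $a=w+2r\xi$, and let $\xi_k$ minimize the lsc function

$$\eta\mapsto\varphi_{t_k}(\eta)+r|\eta|^2-\langle a,\eta\rangle$$

over the ball $|\eta|\le\delta/t_k$. This function vanishes at $0$. Therefore $\frac r2|\xi_k|^2\le\langle a,\xi_k\rangle$, which gives $|\xi_k|\le2|a|/r$. For large $k$ the minimizer is thus interior to the ball, and

$$w_k:=a-2r\xi_k=w-2r(\xi_k-\xi)\ \in\ \partial\varphi_{t_k}(\xi_k).$$

Let $(\xi',w')$ be any cluster point of the bounded sequence $(\xi_k,w_k)$. Lemma 3.2(b) and (3.3) give $w'\in\partial\varphi(\xi')$. Then (3.2) yields

$$-2r|\xi'-\xi|^2=\langle w'-w,\xi'-\xi\rangle\ge-r|\xi'-\xi|^2 .$$

Hence $\xi'=\xi$ and $w'=w$. □

**Proof of Theorem 3.1.** Lemma 3.2(b) with (3.3), and Lemma 3.3, are the two requirements for graphical convergence of $\partial\varphi_t$ to $\partial\varphi$.

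The lower inequality for epi-convergence is Lemma 3.2(a). The upper inequality is trivial for $\xi\notin\Xi$. For $\xi\in\Xi$, choose $w\in M(\xi)\subset\partial\varphi(\xi)$ and take the sequence from Lemma 3.3. Lemma 3.2(b) then gives $\varphi_{t_k}(\xi_k)\to\varphi(\xi)$. As $\varphi$ is proper, (a) and (b) are proved.

In (c), the polyhedrality and compactness assertions and the first description of $\Xi$ were noted above. The maximum is attained at an extreme point of $Y$ because $q_y(\xi)$ is linear in $y$. The other two descriptions of $\Xi$ follow at once if we show that $f'_x$ exists and equals

$$\sigma(\xi):=\sup\{\langle v',\xi\rangle\mid v'\in\partial f(x)\}.$$

The lower inequality for this epi-limit comes from the definition of a subgradient. The upper one is at issue only when $\sigma(\xi)<\infty$. In that case the supremum over the polyhedral set $\partial f(x)$ is attained at some $v'$, and $\xi\in\Xi(x,v')$. Given $t_k\searrow0$, part (a) for $v'$ provides $\xi_k\to\xi$ with

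$$[f(x+t_k\xi_k)-f(x)]/t_k=\langle v',\xi_k\rangle+O(t_k)\to\sigma(\xi).\qquad\square$$

The two lemmas also show that equality holds in (3.3). Thus $(\partial f)'_{x,v}(\xi)=M(\xi)$, an explicit formula of the kind developed in [10].

## 4 Proximal mappings and envelopes

For $\lambda>0$, the Moreau envelope and the proximal mapping of $f$ are

$$e_\lambda(z)=\inf_p\Big\{f(p)+\tfrac1{2\lambda}|p-z|^2\Big\},\qquad P_\lambda(z)=\operatorname*{argmin}_p\Big\{f(p)+\tfrac1{2\lambda}|p-z|^2\Big\}.$$

Their expansions in [11, Thm. 5.2] are obtained there from the general theory in [12] and [13]. Here they follow from Lemma 3.2(b), once the usual Lipschitz estimate for proximal points has been recorded.

**Theorem 4.1.** *With $F$ and $g$ as in Theorem 3.1, let $\bar x$ be a feasible global minimizer of $f$ satisfying* (CQ), *and set*

$$d_\lambda(\xi)=\min_\eta\Big\{\tfrac12f''_{\bar x,0}(\eta)+\tfrac1{2\lambda}|\eta-\xi|^2\Big\}.$$

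*For every sufficiently small $\lambda>0$, there is a neighborhood of $\bar x$ on which $P_\lambda$ is single-valued and Lipschitz continuous and $\nabla e_\lambda=\lambda^{-1}(I-P_\lambda)$. The function $d_\lambda$ has a globally Lipschitz continuous gradient. As $t\searrow0$, uniformly for $\xi$ in bounded sets,*

$$\begin{aligned}e_\lambda(\bar x+t\xi)&=e_\lambda(\bar x)+t^2d_\lambda(\xi)+o(t^2),\\ \nabla e_\lambda(\bar x+t\xi)&=t\nabla d_\lambda(\xi)+o(t),\\ P_\lambda(\bar x+t\xi)&=\bar x+t[\xi-\lambda\nabla d_\lambda(\xi)]+o(t).\end{aligned}$$

**Proof.** Use the notation of Section 3 with $x=\bar x$ and $v=0$. Since $f$ is lsc and bounded below, $P_\lambda(z)$ is nonempty. Each $p\in P_\lambda(z)$ satisfies

$$(z-p)/\lambda\in\partial f(p),\qquad |p-z|\le|\bar x-z|, \tag{4.1}$$

the inequality coming from comparison with $\bar x$.

By Lemma 2.1, there is a closed ball $B$ around $\bar x$ whose feasible points satisfy (CQ) and for which the sets $Y(p,s)$, with $p\in B$ and $|s|\le1$, are uniformly bounded. Proposition 2.2, inequality (2.1) at $p$, and Taylor's formula then give a constant $\rho\ge r$ such that

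$$f(p')\ge f(p)+\langle s,p'-p\rangle-\tfrac\rho2|p'-p|^2\qquad\text{for } p,p'\in B,\ s\in\partial f(p),\ |s|\le1 .$$

Fix $\lambda<1/\rho$. For $z,z'$ near $\bar x$, (4.1) shows that this inequality applies at both $p\in P_\lambda(z)$ and $p'\in P_\lambda(z')$, with the subgradients given there. Adding the two inequalities, we obtain

$$(1-\lambda\rho)|p-p'|^2\le\langle z-z',p-p'\rangle .$$

Thus $P_\lambda$ is single-valued and Lipschitz continuous near $\bar x$. Using $p$ as a trial point for $e_\lambda(z')$ gives

$$e_\lambda(z')-e_\lambda(z)\le\lambda^{-1}\langle z-p,z'-z\rangle+\tfrac1{2\lambda}|z'-z|^2 .$$

Together with the same inequality with $z$ and $z'$ interchanged, this yields $\nabla e_\lambda(z)=(z-p)/\lambda$.

The function $\varphi=\frac12f''_{\bar x,0}$ is proper, lsc and nonnegative, and it satisfies (3.2) globally. The same reasoning therefore shows that its proximal mapping $Q_\lambda$ is single-valued and globally Lipschitz continuous, with $\nabla d_\lambda=\lambda^{-1}(I-Q_\lambda)$. By (3.2), moreover, $Q_\lambda(\xi)$ is the only $p$ for which $(\xi-p)/\lambda\in\partial\varphi(p)$.

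Now let $t_k\searrow0$ and $\xi_k\to\xi$, and for large $k$ put

$$p_k=[P_\lambda(\bar x+t_k\xi_k)-\bar x]/t_k .$$

By (4.1), $|p_k|\le2|\xi_k|$ and $(\xi_k-p_k)/\lambda\in\partial\varphi_{t_k}(p_k)$. Lemma 3.2(b) and (3.3) identify every cluster point of $p_k$ as $Q_\lambda(\xi)$. Hence $p_k\to Q_\lambda(\xi)$, and the same lemma gives $\varphi_{t_k}(p_k)\to\varphi(Q_\lambda(\xi))$. Since $e_\lambda(\bar x)=f(\bar x)$,

$$\frac{e_\lambda(\bar x+t_k\xi_k)-e_\lambda(\bar x)}{t_k^2}=\varphi_{t_k}(p_k)+\frac1{2\lambda}|p_k-\xi_k|^2\ \to\ d_\lambda(\xi).$$

The sequences were arbitrary and the limits $Q_\lambda$ and $d_\lambda$ are continuous, so both convergences are uniform on bounded sets. This proves the first and third expansions. The second follows from the gradient formula. □

A function with a Lipschitz continuous gradient becomes convex when a large multiple of $|\cdot|^2$ is added. Consequently $d_\lambda$, and $e_\lambda$ near $\bar x$, are also lower-$\mathcal C^2$.
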